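# RootPack: A Square-Root Law, up to Logarithms, for Online Packable Data Caching with Prefetching

Claude

*Autonomous unpublished manuscript*

## Abstract

In packable data caching, storage is rented per unit time, and items sent together can cost as little as $\alpha$ times their separate prices. We study the online problem for an arbitrary fixed catalogue of packs, with arbitrary pack prices and per-item storage prices, when prefetching is allowed.

Suppose an origin server keeps every item free of charge. We show that for *every* catalogue and *every* metric network, the optimal randomised competitive ratio is $1/\sqrt\alpha$ up to polylogarithmic factors. These factors depend on $1/\alpha$, the number $m$ of servers, and the largest number $\Delta$ of packs containing one item. The lower bound is $1/\sqrt{2\alpha}$ in all cases. In uniform networks our algorithm, *RootPack*, is deterministic and its logarithmic loss is additive: its ratio is $O(1/\sqrt\alpha+\log(2\Delta)\log(2/\alpha))$.

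We also show that some dependence on $m$ and on $\Delta$ is unavoidable. For affine prices on $k$ items in uniform networks, we determine the ratio to be $\Theta(\min\{1/\alpha,\sqrt k\})$. All upper bounds remain valid, increased by one, when the origin's copies are charged.

## 1 Introduction

Cloud applications often need several related data items within a short time, such as consecutive chunks of a video or neighbouring tiles of a map. Sending these items in one pack saves transfer cost. However, an item that arrives early incurs storage cost, and it may never be requested. An online cache must decide which items to send together and how long to keep them.

Wu et al. [1] initiated the online study of this problem. For packs of two items with discount factor $\alpha$, they gave the PackCache algorithm and stated $2/\alpha$ as the optimal deterministic ratio. Sarkar et al. [2] considered larger packs under an affine price list. This leaves the general question open: given any list of packs and prices, how much of the discount can an online algorithm obtain?

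In this paper we answer the question up to logarithmic factors. With a free origin, an algorithm that transfers items only on demand loses the whole factor $1/\alpha$. Prefetching reduces the loss to about $1/\sqrt\alpha$, and no catalogue permits a smaller loss. For example, suppose any run of at most $K$ consecutive chunks can be sent for one flat fee in a uniform network. The optimal ratio is then $\Theta(\sqrt K)$, whatever the number of chunks and their storage prices.

All logarithms are binary, and we write
$$H=\log(8\Delta),\qquad L=\log(1+1/\alpha).$$
Our contributions, stated for a free origin, are as follows.

- We give a deterministic algorithm with ratio $44/\sqrt\alpha+17HL$ for every catalogue in a uniform network (Theorem 1).
- We prove that no randomised algorithm beats $1/\sqrt{2\alpha}$, for any catalogue, storage prices or network (Theorem 2). This holds even if the request distribution is known.
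- We give a randomised algorithm with ratio $O(\sqrt{HL/\alpha}\,\log^{3/2}m)$ in every metric network, against an optimum that may repack items at intermediate servers. On a line, every catalogue requires $\Omega(\sqrt{(\log m)/\alpha})$ (Theorem 3).
- We examine very large catalogues. They can force ratio $\Omega(\log\Delta)$ (Theorem 4). In uniform networks they never force more than $O(\min\{1/\alpha,\sqrt k\})$, which is tight for the prices of [2] (Theorem 5).

These results concern the order of growth in $1/\alpha$. They do not improve the constant $2/\alpha$ for pairs.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the lower bound. Section 5 treats general networks and large catalogues, and Section 6 concludes.

## 2 Related Work

For a single item, Charikar et al. [3] studied the online trade-off between storage and transfer on a line. Kantor and Kutten [4] showed that the deterministic ratio there is $\Theta(\sqrt{\log m})$. Bar-Yehuda et al. [5] obtained a logarithmic ratio in general networks, and Zuo et al. [6] treated servers with different storage prices. These works do not involve packing.

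Huang et al. [7] studied packing of pairs offline. Online, Wu et al. [1] selected pairs with an FP-Tree, and Sarkar et al. [2] selected larger packs from a co-access graph. For a fixed positive marginal price, the ratio stated in [2] grows linearly with the pack size, whereas the ratio in Theorem 5 stays bounded.

Joint costs also occur in neighbouring problems. Block-aware caching [8] has disjoint blocks and a cache of fixed capacity. Elastic caching [9] makes storage a set function and keeps fetching additive. Bounds near the square root of the number of item types are known for multi-commodity facility location [10], universal set cover [11] and non-clairvoyant joint replenishment [12]. Those bounds concern the worst cost function in a class. Our main bounds depend on the discount and hold for each catalogue separately.

We build on several known ideas. Multiplicative updates and rounding by an exponential potential come from online set cover [13], and bounds in terms of frequency and set size appear in [14]. Decaying a weight in proportion to its running cost follows the regularisation method of [15]. Making an expensive purchase with a probability proportional to a small budget follows Meyerson [16].

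Two ingredients are specific to our problem. The first is a reduction from caching to covering short time slots, under which storage contributes only an additive $O(1/\sqrt\alpha)$. The second is a relay scheme that supplies prefetched items across a network without multiplying the loss at each hop.

## 3 Problem Formulation

### 3.1 Problem Model

There are $k$ items $d_1,\dots,d_k$ and $m\ge2$ servers $s_1,\dots,s_m$, with a metric $\ell$ on the servers. The network is *uniform* if all distances are 1. At time 0, only the *origin* $s_1$ holds the items.

A request $\langle s,t,D\rangle$ requires the item set $D$ to be present at server $s$ at time $t$. A schedule may copy or delete items at any time, including items that have not been requested. Transfers are instantaneous.

### 3.2 Cost Model

A copy of $d_i$ costs $\mu_i>0$ per unit time. A fixed, known *catalogue* lists item sets $P$, called *packs*, with prices $c_P>0$. A transfer of $P$ from $s$ to $s'$ carries any subset of $P$ held by $s$ and costs $\ell(s,s')c_P$.

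Since a pack may be partly filled, we may assume that each singleton $\{d_i\}$ is a pack, with price $\lambda_i\le c_P$ whenever $d_i\in P$. We write $\lambda(\cdot)$ and $\mu(\cdot)$ for sums over sets. The *discount factor* and the *overlap* are
$$\alpha=\min_P\frac{c_P}{\lambda(P)}\in(0,1],\qquad \Delta=\max_i|\{P:d_i\in P\}|.$$
For $\alpha\ge1/2$, the prices in [1] are the case of singletons at $\lambda$ and pairs at $2\alpha\lambda$. Any positive, monotone, subadditive transfer cost is obtained by listing all nonempty subsets.

Unless stated otherwise we use the *origin model*, in which $s_1$ keeps all items permanently at no charge. In the *closed model* of [1], all copies are charged until the last request, and some copy of each item must always exist.

### 3.3 Problem Goal

An online algorithm is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+b_0$ for every request sequence fixed in advance. Our upper bounds have $b_0=0$. Our lower bounds allow randomisation and any constant $b_0$.

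An upper bound $\rho$ in the origin model gives $\rho+1$ in the closed model. Indeed, the origin optimum is at most the closed optimum, and so is the cost of keeping one copy of everything at $s_1$.

Prefetching is necessary to beat $1/\alpha$. Take two servers at distance 1 and a pack $P$ attaining $\alpha$. Repeatedly wait for time $\max_i\lambda_i/\mu_i$ and then request the items of $P$ at $s_2$, one by one in rapid succession. An algorithm that sends items only when they are requested pays at least $\lambda(P)$ per round. The optimum pays at most $c_P$ plus an arbitrarily small storage cost.

## 4 An Online $O(1/\sqrt\alpha+HL)$-Competitive Algorithm

We describe RootPack for a *link*: the origin and one cache at distance 1. In a uniform network, each server other than $s_1$ runs its own copy. There are two parameters, $R>0$ and $\eta\in(0,1]$.

Put $\theta_i=\lambda_i/(R\mu_i)$. If the optimum has stored $d_i$ for time $\theta_i$, then fetching $d_i$ alone loses only a factor $R$. The difficult requests are therefore those that closely follow an offline transfer. Keeping each item of a pack $P$ for its time $\theta_i$ costs at most $c_P/(\alpha R)$, and the two losses balance at $R\approx1/\sqrt\alpha$. The task is to find the right packs without paying this storage cost for every wrong guess.

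**Tickets.** Slot $j\ge0$ of $d_i$ is the interval $[j\theta_i,(j+1)\theta_i)$. The *ticket* $a=(i,j)$ represents the possible need for $d_i$ in that slot. It is *open* during slots $j-1$ and $j$, and it is *requested* if $d_i$ is requested in slot $j$. Put $\lambda_a=\lambda_i$ and $\mu_a=\mu_i$, and call $\lambda_a$ the *value* of the ticket.

Let $P(t)$ be the set of tickets of items in $P$ that are open at time $t$. Each item has two open tickets, so
$$\lambda(P(t))=2\lambda(P)\le 2c_P/\alpha. \tag{1}$$

**Candidates.** A *candidate* $e$ is a guess that the optimum has just transferred a pack $P$. It has a creation time $b$, a price $c_e=c_P$ and a weight $x_e$. At time $t$ it *supports* the tickets in $Q_e(t)=P(b)\cap P(t)$. The support of an open ticket is
$$y_a=\sum_{e:\,a\in Q_e(t)}x_e .$$

**Reservations.** The algorithm maintains a set $C$ of *reserved* open tickets and keeps their items in the cache. It may also *pin* an item, which keeps it for a stated period. Define
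$$\phi(y)=\alpha\left(2^{L\max\{2y-1,0\}}-1\right),\qquad g(P)=\sum_{a\in P(t)\setminus C}\lambda_a\phi(y_a).$$
The function $\phi$ is nondecreasing, vanishes on $[0,1/2]$, and has $\phi(1)=1$.

Initially $C$ is empty, there are no candidates, and each pack has a counter $z_P=0$. The items of a request are handled one at a time.

> **Algorithm 1: RootPack, on a request for $d_i$**
>
> 1. Let $a$ be the ticket of the current slot of $d_i$. If $a$ was requested before, serve locally and stop.
> 2. Pin $d_i$ until the slot ends.
> 3. If $a\notin C$, declare a *miss*, transfer $d_i$ alone, and call $\mathrm{mine}(a)$.

> **Algorithm 2: Function $\mathrm{mine}(a)$, for a ticket of $d_i$**
>
> 1. For each candidate $e$ supporting $a$, call $\mathrm{raise}(e,\ \eta x_e\lambda_i/c_e)$.
> 2. For each pack $P\ni d_i$, add $\lambda_i$ to $z_P$. If now $z_P\ge c_P/\eta$, reset $z_P$ to 0, create a candidate $e$ for $P$ with weight 0, and call $\mathrm{raise}(e,1/\Delta)$.

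> **Algorithm 3: Function $\mathrm{raise}(e,w)$**
>
> 1. Add $w$ to $x_e$ in $\lceil2Lw\rceil$ equal steps.
> 2. After each step, while some pack $P$ has $g(P)\ge c_P$, reserve all $a\in P(t)\setminus C$ with $y_a>1/2$ and send their items in one transfer of $P$.

> **Algorithm 4: Expiration handler** (runs continuously, and before requests at the same instant)
>
> 1. Decay each weight according to $\dot x_e=-\eta x_e\,\mu(Q_e(t))/c_e$.
> 2. Remove a ticket from $C$ when it closes or its support falls to $1/2$.
> 3. Drop an item when it is not pinned and has no ticket in $C$.

### 4.1 Competitive Analysis

We start with three observations.

**Observation 1.** *Every request is served.* At the first request of a ticket, its item is already reserved or is transferred. It then stays until the slot ends.

**Observation 2.** *Before each request and each step of Algorithm 3, $g(P)<c_P$ for all $P$.* The while loop restores this condition. It terminates because each iteration reserves a ticket. Nothing other than a step increases $g$, since newly opened tickets have support 0 and tickets released while open have $\phi=0$.

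**Observation 3.** *When $a$ is missed, $y_a<1$.* Observation 2 for the singleton pack gives $\lambda_a\phi(y_a)<\lambda_a$.

Fix any feasible comparison schedule on the link, with transfer cost $T$ and storage cost $S$. Call a requested ticket *fresh* if this schedule transfers its item to the cache between the ticket's opening and its first request, inclusive. Assign the ticket to one such transfer. Call the other requested tickets *stale*.

**Lemma 1.** *Stale tickets have total value at most $RS$. All requested tickets have total value at most $2T/\alpha+RS$.*

*Proof.* Let $(i,j)$ be stale. The cache starts empty, so the ticket opened after time 0 and the schedule held $d_i$ throughout slot $j-1$. This cost $\mu_i\theta_i=\lambda_i/R$, and different tickets use different item–slot pairs. The tickets assigned to a transfer of $P$ at time $t_0$ lie in $P(t_0)$, so (1) bounds the fresh tickets. ∎

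Let $W$ be the total value of the missed tickets.

**Lemma 2.** $\displaystyle W\le\Big(\frac H\eta+\frac5{\alpha R}\Big)T+RS.$

*Proof.* Lemma 1 covers the stale tickets. Fix a transfer of $P$ at time $t_0$, and consider the misses assigned to it in processing order. Each occurs at or after $t_0$ and adds its value to $z_P$.

Let $e$ be the first candidate for $P$ created during or after the first of these misses, and let $b\ge t_0$ be its creation time. The counter is not reset in between. Hence the assigned misses up to and including the creation of $e$ have value at most $c_P/\eta+c_P\le2c_P/\eta$. If $e$ does not exist, this bounds all assigned misses.

Suppose later assigned misses exist, with total value $W'$. Each such ticket $a$ is open at $t_0$ and at its request, so it is open at $b$. Thus $e$ supports $a$, and $x_e<1$ at this miss by Observation 3. The miss multiplies $x_e$ by $1+u$, where $u=\eta\lambda_a/c_P\le1$. Note that $2^u\le1+u\le2$.

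For each $d_i\in P$, the candidate supports one ticket for at most $\theta_i$ and another for at most $2\theta_i$. Therefore
$$\int\mu(Q_e(t))\,dt\le\frac{3\lambda(P)}R\le\frac{3c_P}{\alpha R}.$$
Just after the last assigned miss, we thus have
$$2>x_e\ge\frac1\Delta\;2^{\eta W'/c_P}\exp\Big(-\frac{3\eta}{\alpha R}\Big).$$
Since $3/\ln2<5$, this gives $W'\le c_P\big(\log(2\Delta)/\eta+5/(\alpha R)\big)$. Add $2c_P/\eta$ and sum over all transfers. ∎

**Lemma 3.** *RootPack pays at most*

1. *$W$ for the transfers of Algorithm 1;*
2. *$12L\eta W$ for the transfers of Algorithm 3;*
3. *$4W$ for storing reserved items;*
4. *$2T/(\alpha R)+S$ for storing pinned items.*

*Proof.* Part 1 is immediate. A pin costs at most $\lambda_a/R$, so Lemma 1 gives part 4.

Let $X$ be the sum of $c_ew$ over all calls $\mathrm{raise}(e,w)$. At a miss of $a$, line 1 of Algorithm 2 contributes $\eta\lambda_ay_a\le\eta\lambda_a$, where $y_a$ is the support before the miss. Creating a candidate contributes $c_P/\Delta\le\eta z_P/\Delta$, where $z_P$ is the counter before its reset. The counters receive at most $\Delta W$ in total. Hence
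$$X\le2\eta W. \tag{2}$$

For part 2, use the potential
$$\Phi=\sum_{a\text{ open},\ a\notin C}\lambda_a\phi(y_a),$$
which starts at 0 and is nonnegative. A transfer of $P$ in Algorithm 3 lowers it by $g(P)\ge c_P$. Only the steps of Algorithm 3 can increase it.

A step has size $\delta\le1/(2L)$, so $2^{2L\delta}\le1+2L\delta$. For every $y$ it follows that
$$\phi(y+\delta)-\phi(y)\le2L\delta\,(\phi(y)+\alpha).$$
By Observation 2 and (1), a step on a candidate for $P$ increases $\Phi$ by at most
$$2L\delta\,\big(g(P)+\alpha\lambda(P(t))\big)\le6L\,c_P\,\delta .$$
These transfers therefore cost at most $6LX\le12L\eta W$.

For part 3, reserved tickets have support at least $1/2$. Their storage cost is at most
$$2\int\sum_{a\text{ open}}\mu_ay_a\,dt=2\sum_e\int x_e\,\mu(Q_e(t))\,dt=\frac2\eta\sum_ec_e\cdot(\text{total decay of }x_e).$$
A weight cannot lose more than it has received. By (2), the right side is at most $2X/\eta\le4W$. ∎

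Part 3 is what makes the logarithmic loss additive. Storage consumes the weight of the candidates that cause it, so its cost is $O(W)$ however large the packs are.

**Theorem 1.** *In a uniform network, for every catalogue and all storage prices, RootPack with $R=2/\sqrt\alpha$ and $\eta=1/L$ is $(44/\sqrt\alpha+17HL)$-competitive.*

*Proof.* On a link, Lemma 2 gives $W\le(HL+2.5/\sqrt\alpha)(T+S)$. Lemma 3 bounds the total cost by $17W+(T+S)/\sqrt\alpha$.

At each server other than $s_1$, the optimum's storage and incoming transfers form a feasible link schedule. The costs of these schedules sum to at most OPT. ∎

We now turn to the lower bound. A *stream* $(i,s,r,J)$ is a Poisson process of requests for $d_i$ at $s$, with rate $\mu_i/(r\lambda_i)$, during a bounded interval $J$. Its *ball* is $\{s':\ell(s,s')<r\}$, and we require that the ball exclude $s_1$.

**Lemma 4.** *Take finitely many independent streams, such that any two streams of the same item have disjoint balls or disjoint intervals. In either model, every online algorithm has expected cost at least $\sum\mu_i|J|$, summed over the streams.*

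*Proof.* End the input with a request at $s_1$ after all the intervals, so that the whole period is charged. Fix the algorithm's random choices and one stream. Let $Z(t)$ indicate that no server in its ball holds $d_i$ just before $t$. Storage of $d_i$ in the ball during $J$ costs at least $\int_J\mu_i(1-Z(t))\,dt$.

A request of the stream with $Z(t)=1$ forces transfers at that instant which carry $d_i$ over distance at least $r$. They cost at least $r\lambda_i$. Since $Z(t)$ is determined by the requests before $t$, the expected number of such requests is $\mathbb E\int_JZ(t)\,\mu_i/(r\lambda_i)\,dt$. The two expected costs add up to at least $\mu_i|J|$.

The hypothesis ensures that no storage is counted twice. No transfer is counted twice because, almost surely, all request times are distinct. ∎

**Theorem 2.** *For every catalogue, all storage prices and every network, each online algorithm has ratio at least $1/\sqrt{2\alpha}$ in the origin model.*

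*In the closed model, with a uniform network and identical prices $\lambda_i=\lambda$ and $\mu_i=\mu$, the ratio is at least $1/\big(\sqrt{2\alpha}+\alpha k/(m-1)\big)$.*

*Proof.* Let $P$ attain $\alpha$ and put $p=\sqrt{2\alpha}$. Choose $s\ne s_1$ and let $r=\ell(s_1,s)$. In each round, start one stream at $s$ for each $d_i\in P$, with radius $r$ and duration $pr\lambda_i/\mu_i$. By Lemma 4, the algorithm pays at least $pr\lambda(P)$ per round in expectation.

Offline, transfer $P$ at the start of the round. Keep each item until its last request in the round, and drop it at once if there is none. Measured from the start of the round, the last request time is at most the sum of the request times. The expected storage cost of $d_i$ is therefore at most
$$\mu_i\cdot\frac{\mu_i}{r\lambda_i}\cdot\frac12\Big(\frac{pr\lambda_i}{\mu_i}\Big)^2=\frac{p^2r\lambda_i}2. \tag{3}$$
The expected offline cost per round is at most $r\lambda(P)(\alpha+p^2/2)=p^2r\lambda(P)$. Taking many rounds removes the additive constant and gives ratio at least $1/p$.

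In the closed model, run these streams at all $m-1$ servers other than $s_1$. A round lasts $p\lambda/\mu$, so keeping everything at $s_1$ costs $kp\lambda$. The ratio is at least
$$\frac{(m-1)p|P|}{(m-1)p^2|P|+kp}.$$
The claim follows because $|P|=c_P/(\alpha\lambda)\ge1/\alpha$. ∎

**Corollary.** *In a uniform network, for every catalogue with $HL=O(1/\sqrt\alpha)$, the optimal deterministic and randomised ratios are $\Theta(1/\sqrt\alpha)$. This also holds in the closed model with identical item prices when $m>k$.*

### 4.2 Complexity Analysis

Let $n$ be the total number of requested items and let $N=\sum_P|P|$. There are at most $n\Delta$ candidates. Every raise has $w\le1$, so a miss causes $O(n\Delta L)$ steps. After a step, the while loop runs at most $2k$ times, and all values $g(P)$ can be evaluated in $O(N)$ operations. A request thus takes polynomially many real-arithmetic operations in $n$ and $N$.

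Between events each weight is an explicit exponential. Release times need not be computed exactly: releasing a ticket while its support is anywhere in $[1/4,1/2]$ only changes $4W$ to $8W$ in Lemma 3.

## 5 Scalability Studies

### 5.1 Impact of the Network

In a general network, the optimum can share long transfers among servers and repack items on the way. A server that wants to prefetch may find that its neighbour lacks the items. Treating each prefetch as a new request to the neighbour could multiply the loss at every hop. We instead let each prefetch reach a random distance towards the origin.

**Theorem 3.** *For every catalogue and all storage prices:*

1. *Every metric network admits a randomised $O(\sqrt{HL/\alpha}\,\log^{3/2}m)$-competitive algorithm.*
2. *On the line $0,1,\dots,2^q$ with a free origin at 0, where $q\ge1$, every algorithm has ratio at least $\frac14\sqrt{q/\alpha}$.*

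We first treat trees.

**Lemma 5.** *Suppose the servers form a weighted tree rooted at $s_1$, with depth at most $h$. There is a randomised algorithm with expected cost $O(\sqrt{hHL/\alpha})\,(T+hS)$, where $T$ and $S$ are the transfer and storage costs of any feasible schedule.*

*Proof.* For $v\ne s_1$, let $\ell_v$ be the length of the edge above $v$. Put
$$R=\sqrt{hHL/\alpha},\qquad\beta=\frac1{\alpha R},\qquad\eta=\min\Big\{1,\frac1{hL\beta}\Big\}.$$

*The algorithm.* Each $v\ne s_1$ simulates a copy $\mathcal A_v$ of RootPack, with pack prices $\ell_vc_P$, on all requests in its subtree. Its slots have length $\theta_{i,v}=\ell_v\lambda_i/(R\mu_i)$. The simulations are deterministic and depend only on the requests. Real copies follow three rules.

- **Relay.** When Algorithm 3 of $\mathcal A_v$ transfers a pack $P$, draw a new uniform $\xi\in[0,1]$. Visit the nodes $u\ne s_1$ on the path from $s_1$ to $v$, from the top down. If $\xi\ell_u\le\beta\ell_v$, send to $u$ all items of $P$ held by its parent. For each such $d_i$, start a timer at $u$ of length $\tau_{i,u}=\alpha\ell_u\lambda_i/\mu_i$.
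- **Repair.** On a request for $d_i$ at $s$, first update the simulations and perform their relays. Then, from the top down, send $d_i$ alone to each node on the path to $s$ that lacks it.
- **Storage.** Node $v$ keeps a copy as long as $\mathcal A_v$ stores the item or a timer for it runs at $v$.

Repairs ensure that all requests are served.

*The simulations.* Project the comparison schedule onto the edge above $v$. Retain the downward transfers over this edge, and regard an item as cached when some server in the subtree holds it. This is a feasible link schedule. Its cost $F_v$ satisfies $\sum_vF_v\le T+hS$.

Let $W_v$ be the missed value of $\mathcal A_v$. Note that $1/(\alpha R)\le R$. If $hL\beta\ge1$, then $H/\eta=R$, and Lemma 2 gives $W_v\le6RF_v$. Otherwise $\beta<1$, so $1/\alpha<R$, and Lemma 1 gives $W_v\le2RF_v$. By Lemma 3, the simulated storage costs $O(RF_v)$.

*The relays.* A relay of $P$ for $v$ uses the edge above $u$ with probability at most $\beta\ell_v/\ell_u$. The transfer and its timers cost at most $\ell_uc_P+\alpha\ell_u\lambda(P)\le2\ell_uc_P$. The relay thus has expected cost at most $2h\beta\,\ell_vc_P$. By Lemma 3, all relays for $v$ cost at most $24h\beta L\eta W_v\le24W_v$ in expectation.

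*The repairs.* A repair at $v$ occurs only at the first request of a ticket of $\mathcal A_v$, since afterwards the real copy is pinned. Repairs for missed tickets cost at most $W_v$.

Every other requested ticket is reserved at its first request. Associate it with the last relay that reserved it before that request, and call this pair an *attempt*. The set of attempts does not depend on the random draws. If $v$ holds the item after the relay, it keeps it until the request, and no repair is needed.

Fix an attempt for $d_i$ at $v$, and condition on all earlier draws. Suppose $v$ lacks $d_i$ before the relay. On the path from the lowest ancestor holding $d_i$ down to $v$, choose a longest edge, and let $u$ be its lower endpoint. The item reaches both $u$ and $v$ if $\xi\ell_u\le\beta\ell_v$. This is certain unless $\ell_u>\beta\ell_v$.

In that remaining case, award the pair $(u,i)$ a *credit* of $\ell_u\lambda_i/\beta$ if $\xi\ell_u\le\beta\ell_v$. The expected credit is $\ell_v\lambda_i$, which is the cost of a repair. It therefore suffices to bound the total credit.

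Fix $(u,i)$ and divide time into slots of length $\tau=\tau_{i,u}$. Before a credited relay, $u$ lacks $d_i$. After it, $u$ holds $d_i$ for time at least $\tau$. Each slot thus contains at most one credited relay. That relay earns at most two credits for $(u,i)$, one per open ticket.

Each credit is followed by a request for $d_i$ in the subtree of $u$ within time
$$2\theta_{i,v}<\frac{2\ell_u\lambda_i}{\beta R\mu_i}=2\tau .$$
This request lies in the same slot or in one of the next two. The number of credits is therefore at most six times the number of slots containing such a request.

These are exactly the slots of the link above $u$ with $R$ replaced by $1/\alpha$. Lemma 1, applied with that parameter, bounds the total value $\sum\ell_u\lambda_i$ of the requested slots, over all items, by $2F_u/\alpha$. Hence the credits at $u$ total at most $12F_u/(\alpha\beta)=12RF_u$.

Summing all costs gives $O(R)\sum_vF_v$. ∎

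*Proof of Theorem 3.* For part 1 we use the embedding theorem of Fakcharoenphol, Rao and Talwar [17]. For every $m$-point metric, it gives a random rooted tree whose leaves are the points. Internal nodes have labels $\Gamma$ that at least halve from parent to child. The label of the lowest common ancestor of $s$ and $s'$ is always at least $\ell(s,s')$, and its expectation is $O(\log m)\,\ell(s,s')$.

We reduce the depth by contracting heavy paths, in the spirit of [18]. At each internal node, contract the edge to a child with the most leaves. Every contracted path contains one leaf, so the result is a tree on the servers. Give each remaining edge the label of its original upper endpoint as its length. This tree has three properties.

- Each edge is at least as long as the true distance between its servers, because that endpoint is their lowest common ancestor.
- The path from $s$ to $s'$ has length at most four times the label of their lowest common ancestor, because labels decrease geometrically on both sides.
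- Every path has at most $2\log m$ edges, because descending an uncontracted edge at least halves the number of leaves.

Root this tree at $s_1$ and apply Lemma 5 with $h=\lfloor2\log m\rfloor$. The algorithm costs no more in the true metric than in the tree. Routing the optimum along tree paths gives $\mathbb E[T+hS]=O(\log m)\,\mathrm{OPT}$. This proves part 1.

For part 2, let $P$ attain $\alpha$ and put $p=\sqrt{\alpha/q}$. For each $r\in\{1,2,4,\dots,2^{q-1}\}$ and each $d_i\in P$, place a stream of radius $r$ at every positive multiple of $2r$ on the line. Its interval, measured from the start of the round, is $[pr\lambda_i/\mu_i,\,2pr\lambda_i/\mu_i)$. For one item, streams of equal radius have disjoint balls, and streams of different radii have disjoint intervals. Lemma 4 gives expected online cost at least $qp\,2^{q-1}\lambda(P)$ per round.

Offline, send $P$ along the whole line at the start of the round. For each stream that has a request, keep its item at its server until the stream ends. This happens with probability at most $p$ and costs $2pr\lambda_i$. The expected total is at most
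$$2^q\lambda(P)(\alpha+qp^2)=2^{q+1}\alpha\lambda(P).$$
Repeating rounds gives ratio at least $qp/(4\alpha)=\frac14\sqrt{q/\alpha}$. ∎

### 5.2 Impact of the Overlap $\Delta$

The standard binary-tree argument for online covering shows that Theorem 1 needs an additive term.

**Theorem 4.** *For every integer $K\ge2$, there is a two-server instance of the origin model with $\alpha=1/K$ and $\Delta=2^{K-1}+1$ on which every algorithm has ratio at least $K/2$.*

*Proof.* The items are the nodes of a complete binary tree with $K$ levels. The packs are the singletons and the root-to-leaf paths. The distance and all prices are 1. A round has an idle period of length 1, followed by requests for a uniformly random path, one node at a time from the top, within time $\varepsilon$. The optimum pays at most $1+K\varepsilon$ per round.

A copy held throughout the idle period costs at least 1 and serves at most one request of the round. Every other request needs a transfer in this round. A pack has at most one node per level. Conditional on the history when it is sent, it therefore covers at most $1+\frac12+\frac14+\dots\le2$ unserved requests of the round in expectation. The expected online cost is at least $K/2$ per round. Repeat rounds and let $\varepsilon\to0$. ∎

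Considering $1/\alpha\le H^4$ and $1/\alpha>H^4$ separately shows that $HL=O(1/\sqrt\alpha+H\log H)$. Theorem 1 therefore gives ratio $O(1/\sqrt\alpha+H\log H)$, while Theorem 4 rules out replacing $H\log H$ by $o(H)$.

### 5.3 Impact of the Number of Data Items

In an *affine* catalogue, as in [2], every nonempty set of at most $\omega\le k$ items is a pack. Its price is $\lambda(1+\sigma(|P|-1))$, where $0\le\sigma\le1$. Here $\alpha=(1+\sigma(\omega-1))/\omega$, and $\Delta$ can be exponentially large.

**Theorem 5.** *In a uniform network, every catalogue admits a deterministic algorithm with ratio $\min\{4/\alpha,\,80\sqrt k\}$. In the origin model, every affine catalogue requires ratio at least $\frac25\min\{1/\alpha,\sqrt k\}$. Both statements hold for all storage prices.*

*Proof.* For the upper bounds it suffices to treat a link. To obtain $4/\alpha$, take $R=1$, and transfer and pin the item at the first request of each ticket. This costs at most twice the requested value, which Lemma 1 bounds by $2(T+S)/\alpha$.

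To obtain $80\sqrt k$, take $R=\sqrt k$. We combine a greedy choice of packs, in the spirit of [11], with the rule of buying in bulk after $\sqrt k$ misses [10]. For each integer $q$, let $D_q=\{d_i:2^{q-1}<\lambda_i\le2^q\}$. For nonempty $D_q$, start with $G_q=\emptyset$. While some pack satisfies
$$2^q\,|(P\cap D_q)\setminus G_q|>c_P|D_q|/\sqrt k,$$
select it and add $P\cap D_q$ to $G_q$. Summing this inequality shows that the selected packs cover $G_q$ at total price at most $2^q\sqrt k$. At termination, summing the reverse inequality over $q$ gives
$$\lambda\Big(P\setminus\bigcup_qG_q\Big)\le c_P\sqrt k\quad\text{for every pack }P. \tag{4}$$

The algorithm serves a miss by a single transfer and a pin, at cost at most $2\lambda_i$. After every $\lceil\sqrt k\rceil$ misses in $G_q$, it transfers all of $G_q$ and reserves the open tickets of these items until they close. Including storage, this costs at most $3\cdot2^q\sqrt k$, which is at most six times the value of those misses. The total cost is at most $8W$.

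Consider the misses assigned to an offline transfer of $P$. By (4), those outside the sets $G_q$ have value at most $2c_P\sqrt k$. At most $\lceil\sqrt k\rceil$ lie in any one $G_q$. Indeed, by then a bulk transfer has occurred at or after the offline transfer, and it has reserved every assigned ticket of $G_q$ that is requested later.

Only classes with $2^{q-1}<c_P$ meet $P$, so these misses have value at most $4c_P\lceil\sqrt k\rceil\le8c_P\sqrt k$. With Lemma 1 we get $W\le10\sqrt k\,T+\sqrt k\,S$, which proves the upper bound.

For the lower bound, put $\nu=\min\{1/\alpha,\sqrt k\}$ and $p=\nu/k$. In each round, run a stream of radius 1 and duration $p\lambda/\mu_i$ at $s_2$ for every item. The expected online cost is at least $\nu\lambda$ per round.

Since $\sigma\le\alpha$, any $j$ items can be sent for at most $\lambda(1+\alpha j)$, using full packs and at most one smaller pack. Offline, send at the start of the round only the items that will be requested. Their expected number is at most $\nu$. By (3), the expected cost per round is at most $\lambda(1+\alpha\nu+kp^2/2)\le\frac52\lambda$. Repeating rounds completes the proof. ∎

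## 6 Conclusion

We studied online packable caching with prefetching for arbitrary catalogues. With a free origin, the discount factor determines the optimal randomised ratio of every instance: it is $1/\sqrt\alpha$, up to factors polylogarithmic in $1/\alpha$, $\Delta$ and $m$. In uniform networks a deterministic algorithm achieves this order with an additive logarithmic loss. The exact logarithmic factors remain open, as does a deterministic algorithm of comparable quality for general networks.
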